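\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\bmax}{\beta_{\max}}
\newcommand{\negl}{n^{-\omega(1)}}
\newcommand{\Lm}{\mathsf L}
\newcommand{\Rm}{\mathsf R}
\newcommand{\calD}{\mathcal D}
\newcommand{\calF}{\mathcal F}

\begin{document}

\title{\Large\bf Count estimation for quantum Gibbs distributions of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density of states of a classical Gibbs distribution can be estimated from samples of its energy. For a quantum system on $n$ qubits, the standard Monte Carlo estimator shows the energy only through Poisson noise of order $\sqrt n$. In general, superpolynomially many samples are needed to remove this noise.

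We show that polynomially many suffice for nondegenerate local Hamiltonians of bounded degree, over any fixed range of positive, finite temperatures. They determine the number of eigenvalues beyond a threshold up to a constant factor, at every threshold that some Gibbs distribution in the range approaches with inverse-polynomial probability. The factor is $1+o(1)$ if the dynamics is aperiodic. The main tool is a local limit theorem for the energy which needs no decay of correlations.

We apply this to the ferromagnetic transverse-field Ising and XY models on connected graphs of bounded degree, with couplings (and Ising fields) of order one. A classical randomized polynomial-time algorithm counts their eigenvalues below a given energy to within a factor $1+o(1)$, and finds the $j^{\text{th}}$ eigenvalue to additive error $o(1)$. This holds for all energies in the lower half of the spectrum that are at linear distance from its bottom and its center, including those at phase transitions.
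\end{abstract}

\section{Introduction}

The density of states of a physical system records how many states it has at each energy, and it determines the thermodynamics at all temperatures. We consider the problem of recovering it by sampling when the system is quantum. Formally, let $H$ be a positive semidefinite operator on $n$ qubits, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{2^n}$. We want to estimate the \emph{cumulative counts}
$$
N(x)=|\{j:\lambda_j\ge x\}|
$$
with small relative error. The \emph{partition function} and the \emph{energy distribution} are
$$
Z(\beta)=\tr e^{\beta H},\qquad\qquad \mu_\beta=\frac1{Z(\beta)}\sum_j e^{\beta\lambda_j}\delta_{\lambda_j}.
$$
We follow the sign convention of \cite{HK}. Thus the physical Hamiltonian is $-H$, the eigenvalue $\lambda_1$ belongs to the ground state, and $N(x)$ counts states of low physical energy.

If $H$ is diagonal, this is a classical counting problem. Harris and Kolmogorov \cite{HK} gave black-box algorithms which estimate the counts from samples of $\mu_\beta$, at all energies that are reasonably likely for some $\beta$. (See \cite{GLYYZ} for recent bounds on estimating $Z$ in the same model.) If $H$ is not diagonal, a classical algorithm has no evident way to sample from $\mu_\beta$, even for models whose partition function is tractable. Quantum Monte Carlo methods \cite{Handscomb,SK} instead sample a term of the Taylor series of $Z(\beta)$. Accordingly, our \emph{oracle} takes a value $\beta>0$ and returns an integer $K$ with
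\begin{equation}\label{eq:oracle}
\Prob_\beta[K=k]=\frac{c_k\beta^k}{Z(\beta)},\qquad\qquad c_k=\frac{\tr H^k}{k!}.
\end{equation}
Equivalently, it draws $X\sim\mu_\beta$ and reveals only a Poisson random variable of mean $\beta X$.

The law of $K$ is a classical Gibbs distribution with counts $c_k$, and these are the numbers estimated by the quantum Wang--Landau algorithm \cite{TWA}. They are moments of the spectrum, and they do not directly give $N(x)$. The Poisson noise has order $\sqrt n$, while $N(x)$ typically changes by a constant factor over an interval of length one.

\medskip

Throughout, $D$ and $0<\bmin<\bmax$ are constants, and the qubits are the vertices of a graph of maximum degree at most $D$. We call $H$ \emph{$D$-local} if it has the following two properties:
\begin{itemize}
\item $H=\sum_v h_v$, where $h_v$ acts on $v$ and its neighbors, and $0\preceq h_v\preceq D$.
\item (Nondegeneracy.) At least $n/D$ vertices carry a one-qubit Pauli operator $P$ with $\|[H,P]\|\ge1/D$.
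\end{itemize}

\subsection{Our contributions}

Our main result is a black-box algorithm for $N(x)$. Its statement needs two definitions.

First, as in the classical setting, we can only expect to count at energies which the Gibbs distributions visit. For a constant $\alpha\ge1$, we call $x$ \emph{$\alpha$-visible} if
$$
\max_{\beta\in[\bmin,\bmax]}\ \mu_\beta\bigl[x-\alpha\sqrt{n\log n},\ x+\alpha\sqrt{n\log n}\,\bigr]\ \ge\ n^{-\alpha}.
$$
The left side is a coarse version of the parameter $\Delta(x)$ of \cite{HK}. The window is wider than the noise, so this condition says nothing directly about the fine structure of the spectrum.

Second, the spectrum may lie on an arithmetic progression, as it does for identical independent spins. Then $N(x)$ is a staircase, and the dynamics $A(t)=e^{itH}Ae^{-itH}$ is periodic. We call $H$ \emph{$(L,\zeta)$-aperiodic} if, for each $t\in(0,L]$, at least $\zeta n$ vertices carry a one-qubit Pauli operator $P$ with $\|P(t)-P\|\ge\zeta t$. A class of $D$-local Hamiltonians is \emph{aperiodic} if for every $L$ there is $\zeta>0$ such that all its members with sufficiently many qubits are $(L,\zeta)$-aperiodic.

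\begin{theorem}\label{th:main}
Fix $D,\alpha,\bmin,\bmax$. There is an algorithm which makes $n^{O(1)}$ oracle calls, at values $\beta\le\bmax$, and builds a data structure $\calD$. For each real $x$, the data structure returns either a number $\hat N(x\mid\calD)$ or the symbol $\bot$. If $H$ is $D$-local, then with probability $1-o(1)$ it returns a number for every $\alpha$-visible $x$, and all numbers it returns satisfy:

\noindent(a) $\hat N(x\mid\calD)=\Theta(N(x))$;

\noindent(b) $\hat N(x\mid\calD)=(1+o(1))N(x)$, if $H$ belongs to a fixed aperiodic class.
\end{theorem}

Locality cannot be dropped, even for a very crude approximation.

\begin{theorem}\label{th:lb}
For large $n$, there are two diagonal operators on $n$ qubits, with spectra in $[0,n]$, and a value $x$ which is $1$-visible for both, such that their counts $N(x)$ differ by a factor $e^{\Omega(n^{1/3})}$, while their oracles have total variation distance $e^{-\Omega(n^{1/3})}$ for every $\beta\le\bmax$.
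\end{theorem}

\paragraph{Smoothness of the energy distribution.} Theorem~\ref{th:main} rests on two bounds which show that $\mu_\beta$ is smooth at the scale of the noise. The first concerns its characteristic function $\varphi_\beta(t)=Z(\beta+it)/Z(\beta)$.

\begin{theorem}\label{th:decay}
Let $H$ be $D$-local and $(L,\zeta)$-aperiodic. There is $c=c(D,\bmax,L,\zeta)>0$ such that
$$
|\varphi_\beta(t)|\le4e^{-cnt^2}+\negl\qquad\text{for all $\beta\in[0,\bmax]$ and $|t|\le L$.}
$$
\end{theorem}

The second rules out narrow, deep dips in $\mu_\beta$. Write $g_\beta(x)=\int e^{-(u-x)^2/2}\,d\mu_\beta(u)$.

\begin{theorem}\label{th:harnack}
Let $H$ be $D$-local. There is $C=C(D,\bmax)$ such that, for each constant $p\ge1$ and all large $n$,
$$
\mu_\beta[x'-1,x'+1]\le Ce^{C|x-x'|\sqrt{(p\log n)/n}}\,\bigl(g_\beta(x)+n^{-p}\bigr)\qquad\text{for all $\beta\in[0,\bmax]$ and $x,x'\in\mathbb R$.}
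$$
\end{theorem}

For classical spin systems, the usual route to such bounds is to condition on some spins so that the others become independent \cite{DT}. The resulting local limit theorems have been used for approximate counting \cite{JPSS}. This conditioning is not available when the terms of $H$ do not commute. Central limit theorems for the quantum energy, such as those used in \cite{BC} for the equivalence of ensembles, assume decay of correlations. Without that assumption, the closest earlier results we know are lower bounds on variances in Gibbs states \cite{AAKS}. Theorems~\ref{th:decay} and~\ref{th:harnack} hold also at critical points, where $\mu_\beta$ need not be close to a normal distribution.

\subsection{Algorithmic sampling-to-counting}

Our application is to the quantum ferromagnets of Bravyi and Gosset \cite{BG}. Let $G=(V,E)$ be a connected graph on $n$ vertices with maximum degree at most $D$, and let
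\begin{equation}\label{eq:ferro}
H_0=\sum_{uv\in E}\bigl(J_{uv}\sigma^x_u\sigma^x_v+J'_{uv}\sigma^y_u\sigma^y_v\bigr)+\sum_{v\in V}\Gamma_v\sigma^z_v,
\qquad \tfrac1D\le J_{uv}\le1,\quad|J'_{uv}|\le J_{uv},\quad|\Gamma_v|\le1.
\end{equation}
The \emph{Ising case} is when $J'_{uv}=0$ and $|\Gamma_v|\ge1/D$ everywhere; this is the transverse-field Ising model. The \emph{XY case} is when $J'_{uv}=J_{uv}$ everywhere. The eigenvalues of $H_0$ have mean zero.

\begin{theorem}\label{th:ferro}
Fix $D$ and $\xi>0$. Let $N(x)$ and $\lambda_j$ refer to the operator $H_0$ of (\ref{eq:ferro}), and let $I=[\xi n,\lambda_1-\xi n]$. There is a classical randomized polynomial-time algorithm which does the following with probability $1-o(1)$.

\noindent(a) It estimates $N(x)$ to within a constant factor, for all $x\in I$.

\noindent(b) In the Ising and XY cases, this factor is $1+o(1)$. For fixed $\eps\in(0,1]$ and all $x\in I$, it also estimates the number of eigenvalues in $[x,x+\eps)$ to within a factor $1+o(1)$.

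\noindent(c) In the Ising and XY cases, given $j$ in binary with $\lambda_j\in I$, it estimates $\lambda_j$ to additive error $o(1)$.
\end{theorem}

Polynomial-time approximation schemes for the partition function and the ground-state energy of these models were given in \cite{Bravyi,BG}. They yield the upper bound $N(x)\le\inf_{\beta\ge0}Z(\beta)e^{-\beta x}$. Our proof shows that this bound is tight up to a polynomial factor for $x\in I$, and the algorithm estimates the missing factor. We know of no earlier polynomial-time algorithm for $N(x)$, or for the eigenvalues in this range, on general graphs of bounded degree. For arbitrary local Hamiltonians, exact counting of eigenvalues is \#P-hard \cite{BFS}, and approximate counting is as hard as approximating the partition function \cite{BCGW}. A recent general algorithm \cite[Theorem 35]{Equilibrium} takes subexponential time and resolves the spectrum into a constant number of energy values.

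Two limitations should be noted. The exponent of our running time depends on $D$ and $\xi$, so we say nothing about energies within $o(n)$ of the ground state. Also, we give no rate for the terms $o(1)$. Any fixed accuracy is achieved in polynomial time, by diagonalizing the small instances, but we do not obtain a fully polynomial scheme.

\subsection{Overview}

\paragraph{The estimator.} By (\ref{eq:oracle}), the random variable $(1+it/\beta)^K$ has mean $\varphi_\beta(t)$ and second moment $e^{O(nt^2)}$. So we can estimate $\varphi_\beta(t)$ in polynomial time for $|t|=O(\sqrt{(\log n)/n})$. Theorem~\ref{th:decay} shows that the larger frequencies, up to $L$, can be ignored. This balance between noise and signal is familiar from statistical deconvolution \cite{BT}. Fourier inversion then gives the density of $\mu_\beta$ with polynomially small additive error. Theorem~\ref{th:harnack} shows that the density is inverse-polynomially large at visible points, so the relative error is small as well.

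\paragraph{Smoothness.} The number $\varphi_\beta(t)$ is the inner product of a purified Gibbs state with its own time evolution. Each of these two vectors is annihilated by a family of quasi-local operators. From the annihilators we build an observable whose values in the two vectors differ by $\Omega(nt)$, with fluctuations of order $\sqrt n$. So the vectors are almost orthogonal. The fluctuation bound uses only the annihilation property, which is why correlations need not decay. The same bound controls the flux of local transitions across an energy threshold, and this gives Theorem~\ref{th:harnack}. These arguments appear in Section~\ref{sec:smooth}, and the algorithm in Section~\ref{sec:alg}.

\paragraph{Ferromagnets.} In Section~\ref{sec:ferro} we represent $K$ as the number of marked edges in a random matching. This provides the oracle, and an exchange argument for matchings shows that all of $I$ is visible. For aperiodicity in the Ising case, we show that periodic dynamics would make a certain correlation decay faster than exponentially with distance, while ferromagnetism bounds it below by an exponential. Section~\ref{sec:lb} proves Theorem~\ref{th:lb}.

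\section{Preliminaries}

We always assume that $n$ is sufficiently large. The letters $c,C$ denote positive constants which may change from line to line. They, and all asymptotic notation, depend only on the fixed parameters. We write $\negl$ for a quantity which is $O(n^{-m})$ for every $m$.

We write $\|A\|$ for the operator norm, $\|A\|_2=(2^{-n}\tr A^*A)^{1/2}$, and $\ad_QA=[Q,A]$. The ball of radius $r$ about a vertex $v$ is $B(v,r)$. Matrix entries $A_{jk}$ refer to an orthonormal eigenbasis of $H$.

The Fourier transform is $\calF f(t)=\int f(u)e^{-itu}\,du$. We say that $f$ has \emph{bandwidth $L$} if it is a Schwartz function and $\calF f$ is supported in $[-L,L]$. We fix a smooth even function $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

\subsection{Quasi-local operators}

An operator of bounded norm is \emph{quasi-local at $v$} if, for all $\kappa,r\ge0$, it is within $C_\kappa e^{-\kappa r}$ in norm of an operator supported on $B(v,r)$. An operator is \emph{extensive} if it is a sum of quasi-local operators, with $O(1)$ of them at each vertex. An operator is \emph{local at $v$} if it has bounded norm and is supported on $B(v,O(1))$. The following standard facts are proved in Appendix~\ref{app:ql}.

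\begin{lemma}\label{lem:ql}
(a) Adjoints, sums and products of boundedly many operators quasi-local at $v$ are quasi-local at $v$.

\noindent(b) If $M$ is quasi-local at $v$ and $Q$ is extensive, then $[Q,M]$ is quasi-local at $v$.

\noindent(c) Let $A$ be local at $v$, and let $\pi$ be a complex measure with $\int e^{\kappa|s|}\,d|\pi|(s)\le C_\kappa$ for all $\kappa$. Then $\int A(s)\,d\pi(s)$ is quasi-local at $v$.
\end{lemma}

For a function $f$, define $A_f$ by $(A_f)_{jk}=f(\lambda_j-\lambda_k)A_{jk}$. We use this for local $A$ and $f(u)=\pm u^me^{zu-\tau^2u^2}$, where $m\in\{0,1\}$, $z$ is a bounded complex number and $\tau>0$ is constant. We then call $A_f$ a \emph{filtered operator}. It equals $\frac1{2\pi}\int\calF f(s)A(s)\,ds$, so it is quasi-local. If $M$ is filtered, then so are $M^*$ and $e^{zH}Me^{-zH}$ for bounded $z$.

We also write
$$
\partial_tA=\frac{A(t)-A}t=\frac1t\int_0^t i[H,A](s)\,ds,\qquad\qquad\partial_0A=i[H,A].
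$$
If $A$ is local or filtered, then $\partial_tA$ is quasi-local, uniformly for $0\le t\le L$. For a one-qubit Pauli operator $P$ we have $\|\partial_tP-\partial_0P\|\le t\|\ad_H^2P\|=O(t)$. Hence every $D$-local Hamiltonian is $(L_0,\zeta_0)$-aperiodic, for some constants $L_0,\zeta_0>0$ depending only on $D$.

Aperiodicity bounds an operator norm from below. We will need a bound which holds in every state.

\begin{lemma}\label{lem:twirl}
Let $0\le t\le L$, and let $P$ be a Pauli operator at $v$ with $\|\partial_tP\|\ge\zeta$. There are $r,c>0$, depending only on $D,L,\zeta$, such that $\sum_A(\partial_tA)^*(\partial_tA)\succeq c$, where $A$ ranges over the Pauli strings on $B(v,r)$.
\end{lemma}
\begin{proof}
Let $M=\partial_tP$. It is within $\zeta/4$ of an operator supported on a ball of constant size. Let $M_1$ be its normalized partial trace over the complement of that ball. This partial trace contracts both norms. So $\|M_1\|\ge\zeta/2$, and $\|M\|_2\ge\|M_1\|_2\ge\zeta'$ for a constant $\zeta'>0$.

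Choose $r$ and an operator $M_2$ on $B(v,r)$ with $\|M-M_2\|\le\zeta'/4$. Let $A$ be a uniformly random Pauli string on $B(v,r)$. For any unit vector $\psi$ we have $\E\|M_2A\psi\|^2=\|M_2\|_2^2$, and so $(\E\|MA\psi\|^2)^{1/2}\ge\zeta'/2$. Now
$$
MA=\partial_t(PA)-P(t)\,\partial_tA,
$$
and $PA$ has the same distribution as $A$, up to a phase. Therefore $(\E\|(\partial_tA)\psi\|^2)^{1/2}\ge\zeta'/4$.
\end{proof}

\subsection{The purified Gibbs state}

Matrices on $n$ qubits form a Hilbert space under $\langle A,B\rangle=\tr A^*B$, with one tensor factor for each vertex. Let $\Lm(A)$ and $\Rm(A)$ denote left and right multiplication by $A$. These have the same support and norm as $A$. For $\beta\in[0,\bmax]$, define
$$
\rho=e^{\beta H}/Z(\beta),\qquad\Omega=\rho^{1/2},\qquad a_M=\Lm(M)-\Rm(\rho^{-1/2}M\rho^{1/2}).
$$
Then $\Omega$ is a unit vector, and direct multiplication gives
\begin{equation}\label{eq:kms}
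a_M\Omega=0,\qquad\qquad(a_{M^*})^*\,\Lm(A)\,\Omega=\Lm(MA-A\rho M\rho^{-1})\,\Omega.
\end{equation}
If $M$ is filtered, then $a_M$ is quasi-local. The use of Gaussian filters to obtain quasi-local annihilators of $\Omega$ comes from work on quantum Gibbs samplers \cite{CKG}.

\subsection{A concentration bound}

The next lemma is in the spirit of Chatterjee's use of Stein's method \cite{Chatterjee}, which gives concentration for certain classical observables at all temperatures.

\begin{lemma}\label{lem:conc}
Let $\Psi$ be a unit vector. For each vertex, let there be $O(1)$ pairs $(a,b)$ of operators quasi-local at that vertex, with $a\Psi=0$. Let $Q,R$ be extensive Hermitian operators and $r$ a real number such that
$$
Q\Psi=\Bigl(R+\sum a^*b\Bigr)\Psi,\qquad\qquad R\preceq r.
$$
Then $\|\mathbf 1[Q\ge r+y]\,\Psi\|^2\le3e^{-cy^2/n}+\negl$ for all $y\ge0$.
\end{lemma}
\begin{proof}
We choose $c$ below. We may assume $\sqrt{n/c}\le y\le n^{0.6}$: the bound is trivial for smaller $y$, and it follows by monotonicity for larger $y$. Set $\theta=cy/n$ and $F(q)=(1+e^{-\theta(q-r-y)})^{-1}$, and write $F$ for $F(Q)$. We claim that for every quasi-local $M$,
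\begin{equation}\label{eq:comm}
\|[F,M]\Psi\|\le C\theta\|F\Psi\|+\negl,
\end{equation}
where $C$ does not depend on $c$.

For a function $f$, let $T_f$ multiply the matrix entry between eigenvalues $q,q'$ of $Q$ by $f(\theta(q-q'))$. Since $T_fM=\frac1{2\pi}\int\calF f(s)e^{is\theta Q}Me^{-is\theta Q}\,ds$, we have $\|T_fM\|\le\|\calF f\|_{L^1}\|M\|$. Let $\bar M=T_\chi M$. The functions $(1-\chi(u))/u^m$, for $m\ge2$, and $(e^u-1)\chi(u)/u$ have integrable Fourier transforms. Together with Lemma~\ref{lem:ql}(b), this gives
$$
\|M-\bar M\|\le C_m\theta^m\|\ad_Q^mM\|\le C'_m\theta^m,\qquad\qquad\|e^{\theta Q}\bar Me^{-\theta Q}-\bar M\|\le C\theta.
$$
So $\|M-\bar M\|=\negl$. The identity $F(q)-F(q')=(1-F(q))(e^{\theta(q-q')}-1)F(q')$ shows that
$$
[F,\bar M]=(1-F)\bigl(e^{\theta Q}\bar Me^{-\theta Q}-\bar M\bigr)F,
$$
and (\ref{eq:comm}) follows.

Now write $\langle F\Psi,QF\Psi\rangle=\langle F\Psi,F(R+\sum a^*b)\Psi\rangle$, and move $F$ to the right past each of the $O(n)$ quasi-local terms, using (\ref{eq:comm}). We have $\langle F\Psi,RF\Psi\rangle\le r\|F\Psi\|^2$. We also have $|\langle F\Psi,a^*bF\Psi\rangle|\le C\|aF\Psi\|\|F\Psi\|$, and $aF\Psi=-[F,a]\Psi$ is again bounded by (\ref{eq:comm}). Altogether,
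$$
\langle F\Psi,QF\Psi\rangle\le(r+C_1\theta n)\|F\Psi\|^2+\negl.
$$
Take $c=1/(2C_1)$, so that $C_1\theta n=y/2$. If $q$ is the outcome of measuring $Q$ in $\Psi$, we have shown that $\E[F(q)^2(q-r-y/2)]\le\negl$. The function in the expectation is at least $y/8$ for $q\ge r+y$. It is negative only at points $q=r+y/2-u$ with $u>0$, where its absolute value is at most $e^{-\theta y}ue^{-2\theta u}\le e^{-\theta y}/(2e\theta)$. Hence
$$
\Prob[q\ge r+y]\le\frac{4e^{-\theta y}}{e\theta y}+\negl.
$$
The result follows since $\theta y=cy^2/n\ge1$.
\end{proof}

\section{Smoothness of the energy distribution}\label{sec:smooth}

In this section, $H$ is $D$-local and $\beta\in[0,\bmax]$. We often omit the subscript $\beta$.

\subsection{The characteristic function}

\begin{proof}[Proof of Theorem~\ref{th:decay}]
By symmetry we may assume $0<t\le L$. Take $r$ from Lemma~\ref{lem:twirl}. All sums below range over the pairs $(v,A)$, where $A$ is a Pauli string on $B(v,r)$. By aperiodicity, $\sum(\partial_tA)^*(\partial_tA)\succeq2c_1n$ for a constant $c_1>0$.

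Let $\tilde A=A_f$ with $f(u)=e^{-\tau^2u^2}$. This is an average of $A(s)$ over a centered Gaussian $s$ of variance $2\tau^2$. So $\|\partial_t\tilde A-\partial_tA\|\le2\tau\|\ad_H^2A\|=O(\tau)$. For a sufficiently small constant $\tau$, the operators $b=\Lm(\partial_t\tilde A)$ therefore satisfy $\sum b^*b\succeq c_1n$.

Let $\Omega_t=e^{itH}\Omega$, so that $\varphi(t)=\langle\Omega,\Omega_t\rangle$. The operator $a=a_{\tilde A}$ annihilates $\Omega$. Hence its conjugate $a'=\Lm(e^{itH})\,a\,\Lm(e^{-itH})=a+tb$ annihilates $\Omega_t$. Define
$$
Q=\sum(a^*b+b^*a)=\sum(a'^*b+b^*a')-2t\sum b^*b.
$$
Then $Q\Omega=\sum a^*b\,\Omega$, and $Q\Omega_t=(R+\sum a'^*b)\Omega_t$ with $R=-2t\sum b^*b\preceq-2c_1nt$. Set $y=c_1nt$ and $\Pi=\mathbf 1[Q>-y]$. We apply Lemma~\ref{lem:conc} to $-Q$ in $\Omega$ and to $Q$ in $\Omega_t$, and obtain
\[
|\langle\Omega,\Omega_t\rangle|\le\|(1-\Pi)\Omega\|+\|\Pi\Omega_t\|\le2\sqrt3\,e^{-cnt^2}+\negl.\qedhere
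\]
\end{proof}

\subsection{Comparing nearby energies}

The idea here is to express the local mass of $\mu$ through a flux, and the change in the flux through a concentrated observable. Density formulas of this kind are known in the Gaussian setting \cite{NV}.

\begin{proof}[Proof of Theorem~\ref{th:harnack}]
We apply Lemma~\ref{lem:twirl} with $t=0$, using nondegeneracy. It gives a family of $O(n)$ local Pauli strings $A$, with $O(1)$ at each vertex, such that $\sum_A[H,A]^*[H,A]\succeq cn$. Let $f(u)=ue^{-u^2}$, and define
$$
W_0=\sum_A\bigl(A_fA-A\rho A_f\rho^{-1}\bigr),\qquad W=\frac{W_0+W_0^*}2,\qquad\Phi(s)=\tr\bigl(\rho\,\mathbf 1[H\ge s]\,W\bigr).
$$
Expanding in the eigenbasis of $H$ gives
\begin{equation}\label{eq:flux}
\Phi(s)=\sum_A\sum_{j,k}\rho_{jj}\bigl(\mathbf 1[\lambda_j\ge s]-\mathbf 1[\lambda_k\ge s]\bigr)f(\lambda_j-\lambda_k)\,|A_{jk}|^2.
\end{equation}
Every term is nonnegative, and it vanishes unless $s$ lies between $\lambda_j$ and $\lambda_k$. We show three bounds on $\Phi$.

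First, $|f(u)|\le e^{-u^2/2}$ and $\sum_k|A_{jk}|^2=1$. So
\begin{equation}\label{eq:flux-upper}
\Phi(s)\le Cn\,g(s).
\end{equation}

Second, for each $j$ we have $\sum_{A,k}(\lambda_j-\lambda_k)^2|A_{jk}|^2\ge cn$. The same sum with fourth powers is at most $\sum_A\|\ad_H^2A\|^2=O(n)$. So for a large constant $r$, the terms with $|\lambda_j-\lambda_k|\le r-1$ contribute at least $cn/2$ to the first sum. When (\ref{eq:flux}) is integrated over $s$, a term with $\lambda_j-\lambda_k=u$ yields $\rho_{jj}u^2e^{-u^2}|A_{jk}|^2$. Therefore
\begin{equation}\label{eq:flux-lower}
\int_{s-r}^{s+r}\Phi(u)\,du\ge c_2n\,\mu[s-1,s+1]
\end{equation}
for a constant $c_2>0$.

Third, the adjoint of a summand of $W_0$ equals $-(MA-A\rho M\rho^{-1})$ for the filtered operator $M=\rho^{-1}A_f^*\rho$. By (\ref{eq:kms}), Lemma~\ref{lem:conc} applies to $Q=\pm\Lm(W)$ in $\Omega$, with $R=0$. As $\|W\|=O(n)$, it gives $\tr\rho(|W|-y)_+\le n^{-p}$ for $y=C\sqrt{pn\log n}$, where $C$ does not depend on $p$. Any spectral projector $\Pi$ of $H$ satisfies $0\preceq\rho\Pi\preceq\rho$, and $\pm W\preceq y+(|W|-y)_+$. Hence
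\begin{equation}\label{eq:flux-diff}
|\Phi(s)-\Phi(s')|\le y\,\mu[s-1,s+1]+n^{-p}\qquad\text{for $|s-s'|\le1$.}
\end{equation}

Now let $\bar\Phi=\Phi+n^{1-p}$ and $\gamma=(2r+1)y/(c_2n)=\Theta(\sqrt{(p\log n)/n})$. By (\ref{eq:flux-lower}) and (\ref{eq:flux-diff}),
$$
\bar\Phi(s)\le\bar\Phi(s')+\gamma\sup_{|u-s|\le r}\bar\Phi(u)\qquad\text{for $|s-s'|\le1$.}
$$
Let $U=\sup_se^{-4\gamma|s-x|}\bar\Phi(s)$, which is finite and positive. If $|s-x|\ge1$, we take $s'$ one unit closer to $x$ and get
$$
e^{-4\gamma|s-x|}\bar\Phi(s)\le(e^{-4\gamma}+\gamma e^{4\gamma r})U\le(1-\gamma)U.
$$
So $U$ is also the supremum over $|s-x|<1$. For such $s$ we take $s'=x$, and get $U\le\bar\Phi(x)+2\gamma U$. Thus $\bar\Phi(s)\le2e^{4\gamma|s-x|}\bar\Phi(x)$ for all $s$. The theorem follows from (\ref{eq:flux-lower}) at $x'$ and (\ref{eq:flux-upper}) at $x$.
\end{proof}

\subsection{A local limit theorem}

In place of a normal density, we compare $\mu_\beta$ with its own smoothing at scale $n^{1/4}$. Define
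$$
\nu_\beta(x)=\frac1{2\pi}\int\chi(n^{1/4}t)\,\varphi_\beta(t)\,e^{-itx}\,dt,\qquad\qquad\nu^+_\beta(x)=\max\{\nu_\beta(x),0\}.
$$

\begin{proposition}\label{prop:band}
Fix $p\ge1$.

\noindent(a) The bound of Theorem~\ref{th:harnack} holds with $\nu^+(x)$ in place of $g(x)$, again with $C$ independent of $p$.

\noindent(b) If $H$ is $(L,\zeta)$-aperiodic and $f$ is a fixed function of bandwidth $L$, then
$$
\int f(u-x)\,d\mu(u)=\nu(x)\int f+O(n^{-1/4})\bigl(\nu^+(x)+n^{-p}\bigr).
$$
\end{proposition}
\begin{proof}
We first show (b) with $g(x)$ in place of $\nu^+(x)$. Let $w=n^{1/4}$. The left side equals $\frac1{2\pi}\int\calF f(t)\varphi(t)e^{-itx}\,dt$. By Theorem~\ref{th:decay}, inserting a factor $\chi(wt)$ changes this by $\negl$. So the error term is $\int k(u-x)\,d\mu(u)+\negl$, where
$$
\calF k(t)=\chi(wt)\bigl(\calF f(t)-\calF f(0)\bigr).
$$
The function $s\mapsto w\,\calF k(s/w)$ is supported in $[-2,2]$, and it and each of its derivatives are bounded independently of $w$. Hence $|k(u)|\le C_mw^{-2}(1+|u|/w)^{-m}$ for every $m$. The range $|u-x|>n^{0.4}$ thus contributes $\negl$. In the remaining range, each unit interval has mass $O(g(x)+n^{-p})$ by Theorem~\ref{th:harnack}. Summing over these intervals bounds the error by $O(1/w)(g(x)+n^{-p})$.

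There is a function $f$ of bandwidth $L_0$ with $f(u)\ge e^{-u^2/2}$ everywhere. Indeed, take a nonnegative function of bandwidth $L_0$ which is at least $1$ on $[-1,1]$, and convolve it with $e^{1/2}e^{-u^2/2}$. For this $f$, the bound just proved gives $g(x)\le C\nu^+(x)+n^{-p}$. Both claims follow.
\end{proof}

\begin{theorem}\label{th:llt}
Fix $p\ge1$. Suppose that $\beta\in[\bmin,\bmax]$ and $\nu_\beta(x)\ge n^{-p}$, and define
$$
N_\beta(x)=Z(\beta)\,e^{-\beta x}\,\nu_\beta(x)/\beta.
$$
Then $N(x)=\Theta(N_\beta(x))$. If $H$ belongs to a fixed aperiodic class, then $N(x+u)=(1+o(1))\,e^{-\beta u}N_\beta(x)$, uniformly in $H,\beta,x$ and $|u|\le1$.
\end{theorem}
\begin{proof}
Consider the measure $m(S)=\mu(x+S)/\nu(x)$. By definition,
\begin{equation}\label{eq:N}
N(x+u)=N_\beta(x)\int_{[u,\infty)}\beta e^{-\beta s}\,dm(s).
\end{equation}
By Proposition~\ref{prop:band}(a), $m[j,j+1]\le C$ for $|j|\le n^{0.4}$. The total mass of $m$ is at most $n^p$. So
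\begin{equation}\label{eq:tempered}
m[j,j+1]\le C(1+|j|)^{3p}\qquad\text{for all integers $j$.}
\end{equation}
This shows that $N(x)=O(N_\beta(x))$.

For the lower bound, fix $f\ge0$ of bandwidth $L_0$ with $\int f=1$. For each constant $r$, Proposition~\ref{prop:band}(b) gives $\int f(s-r)\,dm(s)=1+o(1)$. If $r$ is a large enough constant, the bounds on $m$ show that the complement of $[0,2r]$ contributes at most $1/4+o(1)$. So $m[0,2r]\ge1/(2\sup f)$, and (\ref{eq:N}) gives $N(x)\ge cN_\beta(x)$.

Finally, consider any sequence of instances from an aperiodic class, with $n\to\infty$. By (\ref{eq:tempered}), we may pass to a subsequence along which $\beta$ and $u$ converge and $m$ converges vaguely to a measure $m_*$. The convergence also holds against Schwartz functions, again by (\ref{eq:tempered}). By Proposition~\ref{prop:band}(b), $\int f\,dm_*=\int f$ for every $f$ of finite bandwidth. Such functions are dense in the Schwartz space, so $m_*$ is Lebesgue measure. It has no atoms, and (\ref{eq:tempered}) controls the tails. So the integral in (\ref{eq:N}) is $e^{-\beta u}+o(1)$ along the subsequence. Since the sequence was arbitrary, the estimate is uniform.
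\end{proof}

\section{Estimating the counts}\label{sec:alg}

Let $C$ be the constant in Proposition~\ref{prop:band}(a), and let $c$ be the constant in Theorem~\ref{th:decay} for $(L_0,\zeta_0)$. Choose a constant $p$ with $p\ge\alpha+2+C\alpha\sqrt p$, and set
$$
t_*=\sqrt{\frac{(p+1)\log n}{cn}},\qquad q=\frac{(p+1)D}{c\,\bmin},\qquad S=\lceil n^{q+2p+6}\rceil,\qquad\beta_m=\frac m{Dn}.
$$

\begin{algorithm}[H]
\DontPrintSemicolon
set $\hat Z_0=2^n$\;
\For{$m=1,\dots,\lfloor Dn\bmax\rfloor$}{
draw $K_1,\dots,K_S$ from the oracle at $\beta_m$\;
set $\hat Z_m=\hat Z_{m-1}\big/\bigl(\frac1S\sum_l(1-1/m)^{K_l}\bigr)$\;
store in $\calD$ the value $\hat Z_m$ and the polynomial $\hat\varphi_m(t)=\frac1S\sum_l(1+it/\beta_m)^{K_l}$\;
}
\BlankLine
\textbf{Query algorithm $\hat N(x\mid\calD)$:}\;
\ForEach{$m$ with $\beta_m\in[\bmin,\bmax]$}{
set $\hat\nu_m(x)=\frac1{2\pi}\int_{-t_*}^{t_*}\hat\varphi_m(t)e^{-itx}\,dt$\;
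\lIf{$\hat\nu_m(x)\ge2n^{-p}$}{\Return $\hat Z_me^{-\beta_mx}\hat\nu_m(x)/\beta_m$}
}
\Return $\bot$\;
\caption{Estimating $N(x)$ from the oracle (\ref{eq:oracle}).\label{alg:main}}
\end{algorithm}

\begin{proposition}\label{prop:est}
With probability $1-O(1/n)$, we have $\hat Z_m=(1+O(1/n))Z(\beta_m)$ and $|\hat\nu_m(x)-\nu_{\beta_m}(x)|\le2n^{-p-1}$ for all $x$ and all $m$ with $\beta_m\in[\bmin,\bmax]$.
\end{proposition}
\begin{proof}
By (\ref{eq:oracle}), $\E_\beta[z^K]=Z(\beta z)/Z(\beta)$ for all complex $z$, with the convention $0^0=1$. So at $\beta_m$, the variable $(1-1/m)^K$ lies in $[0,1]$ and has mean $Z(\beta_{m-1})/Z(\beta_m)\ge1/e$. By Chebyshev's inequality, its sample mean has relative error at most $n^{-2}$ with probability $1-O(n^{-2})$. There are $O(n)$ such factors, which gives the first claim.

Next let $\beta=\beta_m\ge\bmin$ and $|t|\le t_*$. The variable $(1+it/\beta)^K$ has mean $\varphi_\beta(t)$, and
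$$
\E_\beta|1+it/\beta|^{2K}=Z(\beta+t^2/\beta)/Z(\beta)\le e^{Dnt^2/\beta}\le n^q.
$$
So $\int_{-t_*}^{t_*}|\hat\varphi_m-\varphi_\beta|\,dt$ has expectation at most $n^{-p-3}$. By Markov's inequality, it is at most $n^{-p-1}$ with probability at least $1-n^{-2}$. By Theorem~\ref{th:decay}, the range $t_*\le|t|\le2n^{-1/4}$ contributes at most $n^{-p-1}$ to $\nu_\beta(x)$. A union bound over $m$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Algorithm~\ref{alg:main} makes $O(nS)$ oracle calls. Suppose the bounds of Proposition~\ref{prop:est} hold. If a query returns a number at index $m$, then $\nu_{\beta_m}(x)\ge n^{-p}$ and the number is $(1+O(1/n))N_{\beta_m}(x)$. So (a) and (b) follow from Theorem~\ref{th:llt}.

Now let $x$ be $\alpha$-visible. Changing $\beta$ by at most $1/(Dn)$ changes each probability under $\mu_\beta$ by a factor of at most $e$. So there are $\beta_m\in[\bmin,\bmax]$ and $x'$ with $|x-x'|\le\alpha\sqrt{n\log n}$ and $\mu_{\beta_m}[x'-1,x'+1]\ge n^{-\alpha-1}$. By Proposition~\ref{prop:band}(a) and the choice of $p$,
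$$
\nu^+_{\beta_m}(x)+n^{-p}\ge C^{-1}n^{-\alpha-1-C\alpha\sqrt p}\ge C^{-1}n^{1-p}.
$$
Thus $\hat\nu_m(x)\ge2n^{-p}$, and the query returns a number.
\end{proof}

All samples $K$ are at most $n^2$ with probability $1-o(1)$, and then the computations take polynomial time. By coupling, the oracle may be replaced by one with total variation error $o(1/(nS))$.

\section{Applications to quantum ferromagnets}\label{sec:ferro}

Let $H_0$ be as in (\ref{eq:ferro}), and set $H=H_0+\bar\lambda$ with $\bar\lambda=(D+1)n$. Assign to each vertex its field term, half of each incident edge term, and the constant $D+1$. The resulting terms satisfy $0\preceq h_v\preceq2D+2$. Also $\|[H,\sigma^z_v]\|\ge\|[H,\sigma^z_v]\|_2\ge2/D$ for every $v$. So $H$ is $(2D+2)$-local. In this section $N(x)$, $\lambda_j$, $\mu_\beta$ and $K$ refer to $H$.

\subsection{Implementing the oracle}

Bravyi and Gosset \cite{BG} reduced the partition function of (\ref{eq:ferro}) to counting perfect matchings. We use a variant of their idea which keeps track of $K$. By a \emph{random matching} of an edge-weighted multigraph we mean a matching, of any size, chosen with probability proportional to the product of its edge weights.

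\begin{lemma}\label{lem:match}
Let $\beta\le\bmax$ and $0<\delta\le1/10$. In time polynomial in $n/\delta$, we can construct a multigraph with edge weights bounded by a polynomial in $n/\delta$, some of whose edges are called chords, with the following property. The number $\tilde K$ of chords in a random matching has total variation distance $O(\delta)+2^{-n}$ from $K$, and $\Prob[\tilde K=k]\le2\,\Prob_\beta[K=k]$ for all $k\le n^2$.
\end{lemma}
\begin{proof}
Let $\sigma^\pm=(\sigma^x\pm i\sigma^y)/2$ be the ladder operators. We have
\begin{align*}
J\sigma^x_u\sigma^x_v+J'\sigma^y_u\sigma^y_v&=(J+J')(\sigma^+_u\sigma^-_v+\sigma^-_u\sigma^+_v)+(J-J')(\sigma^+_u\sigma^+_v+\sigma^-_u\sigma^-_v),\\
D+1+\Gamma\sigma^z_v&=(D+1+\Gamma)\sigma^+_v\sigma^-_v+(D+1-\Gamma)\sigma^-_v\sigma^+_v.
\end{align*}
So $H$ is a sum of $O(n)$ \emph{terms}, each a product of two ladder operators with a coefficient $w\in[0,D+2]$.

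Write down the list of terms $T=\lceil n^4/\delta\rceil$ times, and call each copy a \emph{layer}. This gives a sequence of ladder operators. Insert further ladder operators between terms, so that $\sigma^+_v$ and $\sigma^-_v$ alternate cyclically for each $v$. The vertex set $V'$ of our multigraph is the set of positions in this sequence. Cyclically consecutive positions belonging to the same qubit are joined by an edge of weight $1$, giving $n$ even cycles. The two positions of each term are joined by a chord of weight $\beta w/T$. Finally, we give each uncovered vertex of a matching the weight $\eta=\delta/(e|V'|)$. This is equivalent to multiplying all edge weights by $\eta^{-2}$.

Delete some vertices from one of the cycles. What remains has two perfect matchings if nothing was deleted, one if the deleted operators alternate cyclically, and none otherwise. In each case this number is the one-qubit trace of the ordered product of the deleted operators. Now fix a set $U$ of uncovered vertices and a set of chords avoiding $U$. The number of corresponding matchings is the trace of the ordered product of the operators in $U$ and at the ends of these chords.

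Let $w_k(U)$ be the total weight, without the factors $\eta$, of the matchings with $k$ chords and uncovered set $U$. A word of $k$ terms can be placed in distinct layers in $\binom Tk$ ways, and its trace is nonnegative. So
\begin{equation}\label{eq:w-lower}
w_k(\emptyset)\ge\binom Tk(\beta/T)^k\tr H^k.
\end{equation}

For an upper bound, let $\sigma_1,\dots,\sigma_\ell$ be the operators in $U$. They cut the sequence into $\ell+1$ pieces, which lie in $T_0,\dots,T_\ell\ge1$ consecutive layers, with $\sum_jT_j=T+\ell$. The ends of a chord are adjacent in the sequence, so each chord used lies within one piece. A word of $k_j$ terms can be placed in piece $j$ in at most $\binom{T_j+k_j-1}{k_j}$ ways. Since $H\succeq0$, H\"older's inequality for Schatten norms gives $\tr(H^{k_0}\sigma_1H^{k_1}\cdots\sigma_\ell H^{k_\ell})\le\tr H^k$ whenever $\sum_jk_j=k$. Summing over the $k_j$, we get
\begin{equation}\label{eq:w-upper}
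w_k(U)\le\binom{T+\ell+k-1}k(\beta/T)^k\tr H^k.
\end{equation}

Let $w_k=\sum_U\eta^{|U|}w_k(U)$, and note that $\sum_U(e\eta)^{|U|}\le e^\delta$. For $k\le n^2$, the right side of (\ref{eq:w-upper}) is at most $e^{\delta+\ell}c_k\beta^k$. With (\ref{eq:w-lower}), this gives
$$
(1-\delta)c_k\beta^k\le w_k\le e^{2\delta}c_k\beta^k\qquad\text{for $k\le n^2$.}
$$
Also by (\ref{eq:w-upper}), $\sum_k2^kw_k(U)\le2^n(1-2\beta\|H\|/T)^{-T-\ell}\le e^{O(n)+\ell}$. So $\sum_{k>n^2}w_k\le2^{-n^2}e^{O(n)}$. The same bound holds for $\sum_{k>n^2}c_k\beta^k$, whereas $Z(\beta)\ge1$. Both claims follow.
\end{proof}

Jerrum and Sinclair \cite{JS} showed that a random matching can be sampled, to total variation error $\delta$, in time polynomial in the size of the input, the largest edge weight and $\log(1/\delta)$. Parallel edges are handled by merging them, and then choosing among them in proportion to their weights. So Lemma~\ref{lem:match} implements the oracle in polynomial time, with any inverse-polynomial error.

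\subsection{Visibility}

\begin{lemma}\label{lem:novalley}
There is a constant $C$ with the following property. If $\beta\le\bmax$ and $k\le n^2$, and both $\Prob_\beta[K\le k]$ and $\Prob_\beta[K\ge k]$ are at least $1/5$, then $\Prob_\beta[k-2\le K\le k]\ge n^{-C}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:match} with a small constant $\delta$, so that both tails of $\tilde K$ are at least $1/6$. Let the multigraph have $m$ edges, with weights at most $\Lambda$, where $\Lambda\ge1$. We use the encoding argument of \cite{JS}.

Let $M_1,M_2$ be matchings with at most $k$ and at least $k$ chords, respectively. Their symmetric difference $M_1\oplus M_2$ consists of paths and cycles. Order its edges one component at a time, consecutively along each component, by a rule depending only on $M_1\oplus M_2$. Some initial segment $F$ of this order is such that $M_1\oplus F$ has exactly $k$ chords. The sets $M_1\oplus F$ and $M_2\oplus F$ can have degree two only at the two ends of the last, partial component of $F$. So deleting at most two edges from each gives matchings $M_1',M_2'$. The first of these has between $k-2$ and $k$ chords.

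The product of the weights of $M_1,M_2$ is at most $\Lambda^4$ times that of $M_1',M_2'$. From $M_1',M_2'$, the deleted edges and $|F|$, we can recover $M_1\oplus M_2$, then $F$, and then $M_1,M_2$. Therefore
$$
\tfrac1{36}\le\Prob[\tilde K\le k]\,\Prob[\tilde K\ge k]\le(m+1)^5\Lambda^4\,\Prob[k-2\le\tilde K\le k].
$$
Since $m,\Lambda\le n^{O(1)}$, the result follows from Lemma~\ref{lem:match}.
\end{proof}

\begin{proposition}\label{prop:visible}
There are $\alpha,\bmin,\bmax$, depending only on $D$ and $\xi$, such that every $x\in[\bar\lambda+\xi n,\lambda_1-\xi n]$ is $\alpha$-visible.
\end{proposition}
\begin{proof}
For $\bmax=1/\xi$ we have $\mu_{\bmax}(-\infty,x)\le2^ne^{\bmax(x-\lambda_1)}\le(2/e)^n$.

To choose $\bmin$, split the terms $h_v$ into $D^2+1$ classes, with disjoint supports within each class. By convexity of the trace exponential and Hoeffding's lemma, $2^{-n}\tr e^{s(H-\bar\lambda)}\le e^{O(s^2n)}$ for real $s$. So $\mu_0[x,\infty)\le e^{-c\xi^2n}$. Since $\mu_\beta\le e^{\beta\|H\|}\mu_0$, a small constant $\bmin$ satisfies $\mu_{\bmin}[x,\infty)<1/2$.

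By continuity, some $\beta\in[\bmin,\bmax]$ has $\mu_\beta[x,\infty)=1/2$. Let $k=\lfloor\beta x\rfloor=\Theta(n)$. Recall that $K$ is Poisson with mean $\beta X$, where $X\sim\mu_\beta$. A Poisson variable of mean $\beta x$ lies on each side of $k$ with probability $1/2+o(1)$, and Poisson variables are stochastically increasing in their mean. So Lemma~\ref{lem:novalley} applies, and $|K-\beta x|\le3$ with probability at least $n^{-C}$. By the Chernoff bound, for a large constant $C'$ we have $|K-\beta X|\le C'\sqrt{n\log n}$ except with probability $n^{-C}/2$. So $|X-x|=O(\sqrt{n\log n})$ with probability at least $n^{-C}/2$.
\end{proof}

\subsection{Aperiodicity}

Fix $L$ and $t\in(0,L]$. In both the XY and Ising cases we show that $\|\partial_t\sigma^x_u\|\ge c$ for every vertex $u$, where $c$ depends only on $D$ and $L$. Since $G$ is connected and large, it has a vertex at any given constant distance from $u$.

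\begin{proposition}\label{prop:xy}
The Hamiltonians of the XY case form an aperiodic class.
\end{proposition}
\begin{proof}
The state $\psi$ with all spins down is an eigenvector of $H$. Subtract its eigenvalue from $H$. The result acts on the span of the vectors $e_v=\sigma^x_v\psi$ as a matrix $M$, with $M_{uv}=2J_{uv}$ on edges, $M_{vv}=2\Gamma_v$, and zeros elsewhere. We have $\|M\|\le\Lambda=2D+2$ and $(\partial_t\sigma^x_u)\psi=(e^{itM}-1)e_u/t$.

Let $f$ be the monic polynomial with simple roots at the multiples of $2\pi/t$ in $[-2\Lambda,2\Lambda]$. Its degree $r$ is at most $1+2\Lambda L/\pi$. For $|s|\le\Lambda$, the nearest multiple of $2\pi/t$ is one of these roots. So $|f(s)|\le(3\Lambda)^{r-1}\frac\pi{2t}|e^{its}-1|$, and hence $\|f(M)e_u\|\le C\|\partial_t\sigma^x_u\|$. On the other hand, if $\dist(u,v)=r$, then $f(M)_{vu}=(M^r)_{vu}\ge(2/D)^r$.
\end{proof}

\begin{proposition}\label{prop:ising}
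The Hamiltonians of the Ising case form an aperiodic class.
\end{proposition}
\begin{proof}
After conjugating by some of the operators $\sigma^x_w$, we may assume that all fields are positive. Let $v$ be at distance $r\ge1$ from $u$, and define
$$
C_{uv}(\tau)=\frac{\tr\bigl(e^{(1-\tau)H}\sigma^x_ue^{\tau H}\sigma^x_v\bigr)}{Z(1)},\qquad\qquad Y=\int_0^1C_{uv}(\tau)\cos(2\pi\tau)\,d\tau.
$$

We first bound $Y$ from above. Let $\rho=e^H/Z(1)$. Expanding both sides in the eigenbasis of $H$ shows that
$$
i\int_0^1C_{uv}(\tau)e^{-2\pi i\tau}\,d\tau=\int_0^\infty e^{-2\pi s}\tr\bigl(\rho\,[\sigma^x_u(s),\sigma^x_v]\bigr)\,ds.
$$
Write $s=mt+s'$ with $m$ an integer and $0\le s'<t$. Then $\|\sigma^x_u(s)-\sigma^x_u(s')\|\le mt\|\partial_t\sigma^x_u\|$, and $\sigma^x_u(s')$ is quasi-local at $u$. So the commutator has norm at most $2s\|\partial_t\sigma^x_u\|+C_\kappa e^{-\kappa r}$. It follows that
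\begin{equation}\label{eq:Y-upper}
Y\le\|\partial_t\sigma^x_u\|+C_\kappa e^{-\kappa r}\qquad\text{for every $\kappa$.}
\end{equation}

For a lower bound, we use the standard path integral in the eigenbasis of the operators $\sigma^x_w$ (see e.g.\ \cite{BjG}). For each vertex $w$, take an independent function $s_w:\mathbb R/\mathbb Z\to\{\pm1\}$, with $s_w(0)$ uniform, which changes sign at the points of a Poisson process of rate $\Gamma_w$ conditioned to have an even number of points. Call this the base measure. Reweight it by $\exp\bigl(\sum_{ww'\in E}J_{ww'}\int s_ws_{w'}\bigr)$ and normalize. Under the resulting measure, $C_{uv}(\tau)=\E[s_u(\tau)s_v(0)]$.

We fold the time circle, as in the reflection argument of \cite{MMS}. For $\tau\in[0,\frac12]$, let
$$
e_w(\tau)=\frac{s_w(\tau)+s_w(-\tau)}2,\qquad\qquad d_w(\tau)=\frac{s_w(\tau)-s_w(-\tau)}2.
$$
By invariance under time translation,
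\begin{equation}\label{eq:Y}
Y=8\int_0^{1/2}\!\!\int_0^{1/2}\sin(2\pi\tau)\sin(2\pi\tau')\,\E[d_u(\tau)d_v(\tau')]\,d\tau\,d\tau'.
\end{equation}
Let $\tau_1<\tau_2<\dots$ be the absolute values of the times in $(-\frac12,\frac12)$ at which $s_w$ changes sign. Then $d_w$ equals a constant $\pm1$ on each interval $(\tau_{2j-1},\tau_{2j})$, and it vanishes elsewhere. Reflecting the two sign changes at the ends of such an interval reverses the sign of $d_w$ on it. This operation preserves the base measure, the function $e_w$, and the rest of $d_w$. The weight equals $\exp\bigl(2\sum J_{ww'}\int_0^{1/2}(e_we_{w'}+d_wd_{w'})\bigr)$. So, conditional on all the functions $e_w$, the signs of the intervals form a classical ferromagnetic Ising model with zero field. By the Griffiths inequalities \cite{Griffiths}, its two-point correlations are nonnegative and increasing in the couplings. In particular, the integrand in (\ref{eq:Y}) is nonnegative.

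Fix a shortest path from $u$ to $v$. Let $\mathcal E$ be the event that $d_w\ne0$ throughout $[\frac18,\frac38]$ for every $w$ on this path. For a single $w$, this has base probability at least $e^{-1}(\Gamma_w/4)^2$. Given all other trajectories, the law of $s_w$ has density at least $e^{-2D}$ with respect to the base measure. So $\Prob[\mathcal E]\ge c^{r+1}$. On $\mathcal E$, consecutive intervals along the path have couplings at least $1/(2D)$. Deleting all other couplings shows that the conditional expectation of $d_u(\tau)d_v(\tau')$ is at least $\tanh^r(1/(2D))$ for $\tau,\tau'\in[\frac18,\frac38]$. Hence $Y\ge c_3^{\,r}$, where $c_3>0$ depends only on $D$.

Now choose $\kappa$ with $e^{-\kappa}\le c_3/2$, and then $r$ with $C_\kappa2^{-r}\le1/2$. By (\ref{eq:Y-upper}), $\|\partial_t\sigma^x_u\|\ge c_3^{\,r}/2$.
\end{proof}

\subsection{Counting and locating eigenvalues}

\begin{proof}[Proof of Theorem~\ref{th:ferro}]
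Take the constants from Proposition~\ref{prop:visible}, with $\xi/2$ in place of $\xi$. Then all points within distance $1$ of $\bar\lambda+I$ are visible. Run Algorithm~\ref{alg:main} for the $(2D+2)$-local operator $H$, using the oracle of Lemma~\ref{lem:match}. Theorem~\ref{th:main} gives (a). With Propositions~\ref{prop:xy} and~\ref{prop:ising}, it also gives the first claim of (b).

Moreover, in the Ising and XY cases, Theorem~\ref{th:llt} shows that whenever a query $x$ returns a number,
\begin{equation}\label{eq:slope}
N(x+u)=(1+o(1))\,e^{-\beta u}\,\hat N(x\mid\calD)\qquad\text{for $|u|\le1$,}
\end{equation}
where $\beta\ge\bmin$ is the value used by the query. So $(1-e^{-\beta\eps})\hat N(x\mid\calD)$ estimates $N(x)-N(x+\eps)$ to within a factor $1+o(1)$. This completes (b).

For (c), query all multiples $x$ of $1/n$ in $[0,2\bar\lambda]$. Among those which return a number, choose one minimizing $|\log(\hat N(x\mid\calD)/j)|$. Let $x_0$ be the multiple nearest to $\lambda_j$. It is visible, and $N(x_0-1/n)\ge j>N(x_0+1/n)$. So $\hat N(x_0\mid\calD)=(1+o(1))j$ by (\ref{eq:slope}), and the same holds for the chosen $x$. For each fixed $\eps\in(0,1]$, (\ref{eq:slope}) now gives $N(x-\eps)>j>N(x+\eps)$. Hence $|x-\lambda_j|\le\eps$. We output $x-\bar\lambda$.
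\end{proof}

\section{A lower bound on sample complexity}\label{sec:lb}

\begin{proof}[Proof of Theorem~\ref{th:lb}]
Let $w=\lceil n^{1/3}\rceil$. The first operator has eigenvalue $j$ with multiplicity $\binom nj$, for $j=0,\dots,n$. The second has eigenvalue $j$ with multiplicity $w\binom nj$ if $w$ divides $j$, and has no other eigenvalues. (We correct its dimension below.) Their partition functions are
$$
Z(z)=(1+e^z)^n,\qquad\qquad Z'(z)=\sum_{l=0}^{w-1}\bigl(1+e^{z+2\pi il/w}\bigr)^n.
$$

Let $|z|=\beta\le\bmax$ and $l\ne0$. If $|\operatorname{Im}z|\ge\pi/w$, then $\operatorname{Re}z\le\beta-c/w^2$. Otherwise, $\operatorname{Im}z+2\pi l/w$ is at distance at least $\pi/w$ from $2\pi\mathbb Z$. In both cases $|1+e^{z+2\pi il/w}|\le(1-c/w^2)(1+e^\beta)$. So $|Z'(z)-Z(z)|\le e^{-cn^{1/3}}Z(\beta)$ on this circle. By Cauchy's estimate, the Taylor coefficients satisfy $|c'_k-c_k|\beta^k\le e^{-cn^{1/3}}Z(\beta)$. The terms with $k>n^2$ contribute at most $2^{-n^2}e^{O(n)}$ to either series. This gives the bound on total variation distance.

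Taking $z=0$ shows that the second operator has dimension $(1\pm e^{-cn^{1/3}})2^n$. We make this exactly $2^n$ by adjusting its largest multiplicity. The relative change is $e^{-\Omega(n^{1/3})}$, so the bound on the oracles still holds.

Finally, let $x-1$ be the multiple of $w$ nearest to the mean $ne^{\bmax}/(1+e^{\bmax})$. Under $\mu_{\bmax}$, the value $x-1$ has probability at least $cn^{-1/2}$ for both operators. So $x$ is $1$-visible. For $j\ge x$, we have $\binom n{j+1}/\binom nj\le e^{-\bmax}+o(1)$. The first operator therefore has $N(x)\ge\binom nx$, while the second has $N(x)\le w\sum_{j\ge x+w-1}\binom nj\le e^{-cw}\binom nx$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:ql}}\label{app:ql}

Part (a) follows by replacing each operator with its approximation on $B(v,r)$.

For (b), write $Q=\sum_uQ_u$ with $Q_u$ quasi-local at $u$. Approximating $Q_u$ and $M$ on disjoint balls gives $\|[Q_u,M]\|\le C_\kappa e^{-\kappa\dist(u,v)}$ for every $\kappa$. There are at most $D^d$ vertices at distance $d$ from $v$. So $[Q,M]$ has bounded norm, and the vertices $u\notin B(v,r/2)$ contribute at most $C_\kappa e^{-\kappa r}$ for every $\kappa$. For each of the other $e^{O(r)}$ vertices, replace $Q_u$ and $M$ with their approximations on $B(u,r/2)$ and $B(v,r)$. The result is supported on $B(v,r)$. Since the decay rates are arbitrary, the total error is again at most $C_\kappa e^{-\kappa r}$ for every $\kappa$.

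For (c), we use the Lieb--Robinson bound \cite{LR,HaK}. For a bounded finite-range interaction on a graph of bounded degree, and operators $A,A'$ supported on sets $S,S'$, it states that
$$
\|[A(s),A']\|\le C_\kappa|S|\,\|A\|\,\|A'\|\,e^{C_\kappa|s|-\kappa\dist(S,S')}\qquad\text{for every $\kappa>0$.}
$$
Average $A(s)$ over conjugation by the unitaries supported outside $B(v,r)$. This gives an operator supported on $B(v,r)$, within $C_\kappa e^{C_\kappa|s|-\kappa r}$ of $A(s)$. Integrating against $\pi$ proves the claim. \qed

\end{document}
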